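# CORRELATED NOISE REMOVES THE GEOMETRY–CONVERGENCE TRADEOFF IN SCORE-BASED PNP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trained denoiser is accurate only on average over noisy data, whereas convergence proofs for Plug-and-Play (PnP) methods typically assume accuracy wherever the algorithm queries it. Injecting noise at the denoiser's own level keeps the queries close to the training distribution, but was recently found to conflict with convergence to a Maximum a Posteriori (MAP) estimate. We show that this conflict comes from drawing the noise independently. With the noise level exactly matched, the correlation between consecutive noise vectors sets the temperature of primal-dual PnP. Correlation $-1/2$ gives MAP estimation, and correlation $+1/2$ gives posterior sampling. Our results cover priors on curved $r$-dimensional manifolds and nonconvex data terms. They assume only a mean-square score error $\varepsilon$, and no constant depends on the ambient dimension. For smooth data terms, switching the correlation once recovers a nondegenerate global MAP estimate to error $O(\varepsilon^{2/(r+2)})$, and no algorithm has a better rate. With independent noise, every schedule with bounded noise levels fails for a denoiser whose score error is exponentially small.

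## 1 INTRODUCTION

PnP methods solve inverse problems by alternating a data-consistency step with a denoiser (Venkatakrishnan et al., 2013). The denoiser is usually a diffusion model trained with a mean-square loss on Gaussian corruptions of the data. When the data lie on a low-dimensional set, these corruptions fill a thin shell around it, and the training loss says almost nothing about other inputs.

Anonymous (2027) studies this issue for a primal-dual method that injects noise of amplitude $\rho_k$ before denoising at level $\sigma_k$. That paper proves MAP stationarity when $\sum_k\rho_k^2<\infty$ and $\sum_k\sigma_k^2=\infty$, and shows that alignment with the training geometry requires $\rho_k\approx\sigma_k$. The two conditions are incompatible, which it calls a geometry–convergence tradeoff. Its convergence theory covers full or affine supports, and learned scores whose error is bounded at every query.

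This leaves open whether PnP can compute a MAP estimate from the guarantee that training provides. We show that it can. Alignment is governed by the variance of one noise vector, while convergence is governed by the variance of a long sum of noise vectors. Independence ties the two together, and a one-step correlation separates them at no extra cost in denoiser calls.

### 1.1 Contributions

- **MAP stationarity with matched noise.** Anticorrelated noise gives finite-time stationarity for curved supports, nonsmooth data terms and arbitrary measurable denoisers with small training error. The iteration count is polynomial in the intrinsic dimension (Theorem 1).
- **Posterior sampling.** Varying the correlation gives every temperature in $(0,1]$. The required score accuracy then has an exponent independent of both dimensions (Theorem 2).
- **The optimal MAP error of a trained denoiser.** A two-stage schedule finds the global MAP estimate at the rate $\varepsilon^{2/(r+2)}$, which is optimal among all algorithms (Theorems 3 and 4).
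- **Failure of independent noise.** Retuning the amplitudes and stepsizes cannot give the independent-noise iteration a guarantee of this kind (Theorem 5).

## 2 BACKGROUND AND RELATED WORK

### 2.1 Inverse Problems

Let $A:\mathbb R^d\to\mathbb R^m$ be linear and let $h(Ax)$ be the negative log-likelihood of a fixed observation. The prior $p_0$ has density $e^{-g}$ with respect to volume on a manifold $S\subset\mathbb R^d$. The MAP objective and the tempered posteriors are

$$F(x)=h(Ax)+g(x)\quad(x\in S),\qquad \pi_T\propto e^{-F/T}\,d\mathrm{vol}_S,$$

with $F=+\infty$ off $S$. The posterior is $\pi_1$. A regularization weight can be absorbed into $h$.

Let $p_\sigma=p_0*\mathcal N(0,\sigma^2I_d)$, and let $D_\sigma(u)=u+\sigma^2\nabla\log p_\sigma(u)$ be the minimum mean-square error denoiser. A *learned denoiser* is any Borel map $\widehat D_\sigma=D_\sigma+\sigma^2\delta$. Its score error is

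$$\varepsilon_\sigma^2=\int\|\delta(u)\|^2p_\sigma(u)\,du .$$

Thus $\sigma^4\varepsilon_\sigma^2$ is its excess population denoising loss. We impose no other condition on it.

### 2.2 Related Work

**MAP estimation with denoisers.** Laumont et al. (2023) treat a smoothed objective under locally uniform denoiser error. Pesme et al. (2025) and Lagier et al. (2026) design annealed schemes for the MAP objective itself. Li et al. (2026) and Kharitenko et al. (2025) study how small-noise scores encode the data manifold.

**Noise injection.** SNORE (Renaud et al., 2024) uses matched noise in small stochastic-gradient steps on a relaxed objective. Park et al. (2026) prove asymptotic stationarity for a noise-injected scheme, assuming that the smoothed gradients converge. Hurault (2026) obtains convergence by letting the injected amplitude vanish separately from the denoiser level. Shrestha & Fu (2026) and Vert et al. (2026) modify the iterates or the schedule to reduce input mismatch. We know of no earlier MAP guarantee on curved supports that uses only $\varepsilon_\sigma$.

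**Sampling with learned scores.** Laumont et al. (2022) analyse PnP Langevin sampling under uniform error bounds. Xun et al. (2025) treat log-concave priors with fourth-moment score error. Lee et al. (2022) observe that small mean-square error can alter the long-run behaviour of Langevin dynamics.

**Correlated noise.** Both endpoint noise sequences used below are known. Averaged noise is due to Leimkuhler & Matthews (2013). With $h=0$, an exact score and $T=1$, our denoiser inputs follow their scheme for $p_\sigma$ with step $\sigma^2$. Differenced noise, and its analysis through a shifted iterate, appear in Orvieto et al. (2022). We use this family to vary the temperature while keeping the denoiser on its training distribution.

Table 1: Closely related guarantees with inexact denoisers.

| Work | Matched noise | Score error | Target |
|---|---|---|---|
| Laumont et al. (2023) | × | locally uniform | smoothed MAP |
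| Renaud et al. (2024) | ✓ | locally uniform | relaxed MAP |
| Anonymous (2027) | × | uniform over queries | MAP stationarity, flat support |
| This work | ✓ | mean-square | MAP and posterior, curved support |

## 3 PROPOSED APPROACH

### 3.1 Primal-Dual Iterations with Correlated Noise

For a temperature $T_k\in[0,1]$, set

$$a_k=\frac{\sqrt{T_k}+\sqrt{1-T_k}}{\sqrt2},\qquad b_k=\frac{\sqrt{T_k}-\sqrt{1-T_k}}{\sqrt2}.$$

Then $a_k^2+b_k^2=1$, $a_k\ge1/\sqrt2$ and $a_k+b_k=\sqrt{2T_k}$.

**Algorithm 1** Primal-dual score-PnP with correlated noise

**Require:** $\sigma,\gamma>0$, temperatures $(T_k)$, $x^0\in S$, $w^0=0$, and independent $n^{-1},n^0,\ldots\sim\mathcal N(0,I_d)$.

For $k=0,\ldots,K-1$:

1. $z^{k+1}\leftarrow\operatorname{prox}_{h/\gamma}(Ax^k+w^k/\gamma)$
2. $w^{k+1}\leftarrow w^k+\gamma(Ax^k-z^{k+1})$
3. $u^k\leftarrow x^k-\sigma^2A^\top w^{k+1}+\sigma(a_kn^k+b_kn^{k-1})$
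4. $x^{k+1}\leftarrow\widehat D_\sigma(u^k)$

Any clean data point can serve as $x^0$. The injected noise always has law $\mathcal N(0,\sigma^2I_d)$. At constant temperature, consecutive noise vectors have correlation $T-1/2$. The choice $T=1/2$ is the matched-noise iteration of Anonymous (2027).

**Remark 1.** On a flat support, the denoiser erases the normal component of its input. The next normal component therefore has variance $(a^2+b^2)\sigma^2=\sigma^2$, as in training. Tangential components survive, and each $n^k$ is added twice, with total weight $\sqrt{2T}\sigma$. On a curved support we must also show that reused noise creates no leading-order drift, and that a learned denoiser cannot exploit having already seen part of the next noise vector.

### 3.2 Denoising on a Curved Support

A single parameter $B\ge2$ bounds all regularity constants. Write $\mathcal T_s$ for the tangent space at $s\in S$ and $P_s$ for the orthogonal projection onto it.

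**Assumption 1.** *The set $S$ is a compact connected manifold without boundary, of dimension $1\le r\le B$, contained in the ball of radius $B$. Each $s\in S$ has a chart*

$$\varphi_s(t)=s+t+\psi_s(t),\qquad t\in\mathcal T_s,\quad\|t\|<1/B,$$

*whose image lies in $S$ and contains all points of $S$ at distance less than $1/B$ from $s$. Here $\psi_s$ is a $C^4$ map into $\mathcal T_s^\perp$ with $\psi_s(0)=0$ and $D\psi_s(0)=0$. Its derivatives of orders two to four have operator norm at most $B$. Moreover $|g|\le B$, and $\nabla(g\circ\varphi_s)$ is bounded by $B$ and $B$-Lipschitz.*

Throughout, $C$ denotes a constant bounded by an absolute power of $B$. In particular, it does not depend on $d$.

The noise has length about $\sigma\sqrt d$, which may exceed the diameter of $S$. As in Azangulov et al. (2024), only its correlation with the manifold matters. Define the seminorm

$$N(\xi)=\max\Big\{2B\sup_{x\in S}|\langle\xi,x\rangle|,\ \sup_{s,t}\max_{1\le j\le3}\|D^j\langle\xi,\varphi_s\rangle(t)\|\Big\}.$$

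At a base point $s$, let $H_\xi=\nabla^2\langle\xi,\psi_s\rangle(0)$. This operator on $\mathcal T_s$ is linear in $\xi$ and depends only on $P_s^\perp\xi$.

**Proposition 1.** *Under Assumption 1, let $\sigma\le1/C$, $s\in S$, $P=P_s$ and $u=s+\sigma\xi$. If $\bar N:=1+N(\xi)\le\sigma^{-1/20}$, then*

$$p_\sigma(u)\ge\tfrac12e^{-B}(2\pi\sigma^2)^{-(d-r)/2}e^{-\|P^\perp\xi\|^2/2},\tag{1}$$

$$P(D_\sigma(u)-s)=\sigma P\xi+\sigma^2\big(H_\xi P\xi-\nabla g(s)\big)+O(\sigma^3\bar N^7),\tag{2}$$

$$\|P^\perp(D_\sigma(u)-s)\|\le C\sigma^2\bar N^2.\tag{3}$$

*Proof.* See Appendix B. □

## 4 THEORETICAL RESULTS

### 4.1 MAP Stationarity

**Assumption 2.** *The function $h$ is finite-valued and $\beta$-weakly convex, and $\gamma>2\beta$. Let $R$ be the radius given by Lemma C.1. The numbers $\|A\|$, $\gamma$, $(\gamma-2\beta)^{-1}$ and $R$ are at most $B$, and $h$ is $B$-Lipschitz on the ball of radius $R$.*

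The bounds can always be met by enlarging $B$. We call $h$ *smooth* if it is also differentiable with $B$-Lipschitz gradient on that ball. Gaussian, transmission-CT and quartic phase-retrieval losses are smooth in this sense.

**Assumption 3.** *At the level $\sigma$ used by Algorithm 1, $\varepsilon_\sigma^2\le e^{-B}\sigma^{r+2}$.*

Call $x$ *$\eta$-stationary* if some $\hat x\in S$ satisfies $\|x-\hat x\|\le\eta$ and $\operatorname{dist}(0,\partial F(\hat x))\le\eta$, where $\partial$ is the limiting subdifferential. Let $\hat k$ be an independent uniform index in $\{0,\ldots,K-1\}$.

**Theorem 1.** *Under Assumptions 1–3, let $T_k=0$, $\sigma\le1/C$ and $K\ge\sigma^{-2}$. Set $q=2$ if $h$ is smooth and $q=1$ otherwise. For every $x^0\in S$ and $\eta>0$,*

$$\mathbb P\big(x^{\hat k}\text{ is not }\eta\text{-stationary}\big)\le\frac{C}{\eta^2}\Big(\frac1{K\sigma^2}+\sigma^q\Big)+CK\sigma^4 .$$

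*Proof.* See Appendix E. □

At fixed confidence, this gives $O(\eta^{-4})$ denoiser calls for smooth data terms and $O(\eta^{-6})$ for nonsmooth ones. The exact denoiser satisfies Assumption 3 at every level, so it reaches any accuracy with matched noise.

### 4.2 Posterior Sampling

**Theorem 2.** *Under Assumptions 1–2, let $h$ be smooth, $T_k=T\in(0,1]$ and $x^0\sim p_0$. There is $C'$, depending only on $B$ and $T$, with the following property. If $\sigma\le1/C'$, $\varepsilon_\sigma\le\sigma^3$ and $K\ge\sigma^{-2}$, then every 1-Lipschitz $f:\mathbb R^d\to[-1,1]$ satisfies*

$$\big|\mathbb Ef(x^{\hat k})-\pi_T(f)\big|\le C'\Big(\frac1{K\sigma^2}+\sqrt\sigma+K\sigma^4\Big).$$

*Proof.* See Appendix F. □

For $K=\lceil\sigma^{-5/2}\rceil$ the error is $O(\sqrt\sigma)$. The case $T=1$ samples the posterior. The case $T=1/2$ shows that independent matched noise samples the squared posterior density, in agreement with the local calculation in Appendix I of Anonymous (2027).

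### 4.3 Global MAP Estimation

**Assumption 4.** *The objective has a unique global minimizer $x^\star$. On $S$, $\|x-x^\star\|^2\le B(F(x)-F(x^\star))$. Whenever $F(x)-F(x^\star)\le1/B$, also $F(x)-F(x^\star)\le B\|\nabla F(x)\|^2$.*

This holds for some $B$ whenever $F$ is $C^2$ on $S$ with a unique, nondegenerate global minimum. Other local minima are allowed.

**Theorem 3.** *Under Assumptions 1–4, let $h$ be smooth and $\alpha\in(0,1)$. There are $T_*\in(0,1]$ and $C',C''$, depending only on $B$ and $\alpha$, with the following property. Draw $K_1$ uniformly from $\{1,\ldots,\lceil C'\sigma^{-2}\rceil\}$. Use $T_k=T_*$ for $k<K_1$ and $T_k=0$ afterwards, and stop at $K=K_1+\lceil4B\sigma^{-2}\log(1/\sigma)\rceil$. If $\sigma\le1/C''$, then for every $x^0\in S$,*

$$\mathbb P\big(\|x^K-x^\star\|\le C\sigma/\sqrt\alpha\big)\ge1-\alpha .$$

*Proof.* See Appendix G. □

If $\sup_\sigma\varepsilon_\sigma\le\varepsilon$ and $\varepsilon$ is small, the choice $\sigma=(e^B\varepsilon^2)^{1/(r+2)}$ gives error $O(\varepsilon^{2/(r+2)})$. This exponent cannot be improved.

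**Theorem 4.** *For each $r\ge1$ there are $B,c>0$ such that the following holds for all $d>r$ and $0<\varepsilon\le c$. Consider any randomized estimator with unlimited access to $S$, $A$, $h$ and $(\widehat D_\sigma)_{\sigma>0}$. There are a problem satisfying Assumptions 1, 2 and 4 with smooth $h$, and denoisers with $\sup_\sigma\varepsilon_\sigma\le\varepsilon$, on which its distance from $x^\star$ is at least $c\,\varepsilon^{2/(r+2)}$ with probability at least $1/2$.*

*Proof.* See Appendix H. □

### 4.4 Denoiser-input Geometry

The next result transfers the training error to the algorithm's queries. It holds along the run of the learned denoiser itself.

**Proposition 2.** *Under Assumptions 1–3, let $\sigma\le1/C$ and fix any temperature schedule. There is an event $\mathcal E$ of probability at least $1-CK\sigma^4$ such that, for all $k<K$ and Borel $U\subset\mathbb R^d$,*

$$\mathbb P(u^k\in U,\ \mathcal E)\le Ce^B\sigma^{-r}\int_Up_\sigma(u)\,du .$$

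*Proof.* See Appendix D. □

**Remark 2.** This does not contradict Theorem 2 of Anonymous (2027), whose alignment criterion conditions on the entire past. Our bound averages over the last two Gaussian vectors, which suffices to control the score error.

For comparison, the *independent-noise iteration* of that paper replaces steps 3 and 4 by

$$x^{k+1}=\widehat D_{\sigma_k}\big(x^k-\tau_kA^\top w^{k+1}+\rho_kn^k\big).\tag{4}$$

It already fails in the affine setting considered there.

**Theorem 5.** *Let $d\ge2$, let $p_0=\mathcal N(1,1)$ on the line $\mathbb R\mathbf e_1$, and let $h=0$ and $x^0=0$. The MAP estimate is $\mathbf e_1$. There are smooth denoisers with $\sup_\sigma\varepsilon_\sigma^2\le e^{-(d-1)/16}$ for which both statements hold.*

*(a) For every $K$ and every deterministic schedule $(\tau_k,\sigma_k,\rho_k)$ with $0<\sigma_k\le\bar\sigma$, iteration (4) satisfies*

$$\mathbb P(\|x^K-\mathbf e_1\|\le\eta)\le4\sqrt{(1+\bar\sigma^2)\eta},\qquad0<\eta\le1/2 .$$

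*(b) Outside an event of probability at most $Ke^{-(d-1)/16}$, Algorithm 1 with $T_k=0$ satisfies $\|x^K-\mathbf e_1\|\le(1+\sigma^2)^{-K}+|Z|$, where $Z$ is a centered Gaussian of variance at most $2\sigma^2$.*

*Proof.* See Appendix H. □

## 5 CONCLUSIONS

Matched noise is compatible with both MAP estimation and posterior sampling, and one correlation coefficient selects between them. What remains of the tradeoff is statistical. MAP accuracy $\eta$ requires score error of order $\eta^{(r+2)/2}$ for every algorithm, whereas at a fixed positive temperature an exponent independent of $r$ suffices.

Our general upper bounds require a smooth compact support and a starting point on it. Theorems 2 and 3 also require a smooth data term, and their constants may grow exponentially with the barriers of $F$. Theorem 5 concerns iteration (4) and does not cover schemes that average or under-relax the denoiser.

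## A NOTATION

The symbol $O(X)$ denotes a term of Euclidean norm at most $CX$. We always assume $\sigma\le1/C$. Gradients of $g$ and $F$ are intrinsic to $S$, and $\Delta_S$ is the Laplace–Beltrami operator. Minimizers are selected measurably. We write $\mathcal F_k$ for the information in $x^0,n^{-1},\ldots,n^{k-1}$.

For $x,s\in S$,

$$\max\{\|P_s\xi\|,\|H_\xi\|\}\le N(\xi)\le C\|\xi\|,\qquad|\langle\xi,x-s\rangle|\le N(\xi)\|x-s\|,\tag{5}$$

$$\|P_s^\perp(x-s)\|+|g(x)-g(s)-\langle\nabla g(s),x-s\rangle|\le C\|x-s\|^2.\tag{6}$$

The two-point bounds follow from the chart at $s$ when $\|x-s\|<1/B$, and from the supremum bounds otherwise.

## B PROOF OF PROPOSITION 1

Given $u=s+\sigma\xi$, the denoising posterior is proportional to $L\,dp_0$, where

$$L(x)=\exp\Big(\frac{\langle\xi,x-s\rangle}\sigma-\frac{\|x-s\|^2}{2\sigma^2}\Big),\qquad p_\sigma(u)=\frac{e^{-\|\xi\|^2/2}}{(2\pi\sigma^2)^{d/2}}\int L\,dp_0 .$$

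Set $\Lambda=\sigma^{-1/10}$, $U=\{\varphi_s(\sigma v):\|v\|\le\Lambda\}$ and

$$Z_0=e^{-g(s)}(2\pi\sigma^2)^{r/2}e^{\|P\xi\|^2/2}\ge e^{-B}\sigma^r .$$

On $S\setminus U$ we have $\|x-s\|>\sigma\Lambda$. Since $\bar N\le\Lambda/4$, (5) gives $L\le e^{-\Lambda^2/4}\le\sigma^{10}Z_0$ there.

On $U$, write $x=\varphi_s(\sigma v)$. Taylor expansion gives

$$\begin{aligned}\langle\xi,x-s\rangle/\sigma&=\langle P\xi,v\rangle+\tfrac\sigma2\langle H_\xi v,v\rangle+O(\sigma^2\bar N\|v\|^3),\\ \|x-s\|^2/\sigma^2&=\|v\|^2+O(\sigma^2\|v\|^4),\\ g(x)&=g(s)+\sigma\langle\nabla g(s),v\rangle+O(\sigma^2\|v\|^2).\end{aligned}$$

The logarithm of the volume factor $\det(I+D\psi_s^\top D\psi_s)^{1/2}$ is $O(\sigma^2\|v\|^2)$. All correction terms are at most one for $\|v\|\le\Lambda$. With $Q(v)=\frac12\langle H_\xi v,v\rangle-\langle\nabla g(s),v\rangle$, we obtain on $U$

$$L\,dp_0=Z_0\big[1+\sigma Q(v)+O(\sigma^2(\bar N+\|v\|)^6)\big]\,\mathcal N(P\xi,I_r)(dv).$$

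Extending these Gaussian integrals, and those with an extra factor $v$, to $\|v\|>\Lambda$ changes them by $O(\sigma^{10})$. For $v\sim\mathcal N(P\xi,I_r)$ it follows that

$$\frac1{Z_0}\int L\,dp_0=1+\sigma\mathbb EQ+O(\sigma^2\bar N^6),$$

$$\frac1{Z_0}\int\frac{P(x-s)}\sigma L\,dp_0=P\xi+\sigma\mathbb E[vQ]+O(\sigma^2\bar N^7).$$

The first quantity is at least $1/2$, which proves (1). Dividing the second by the first and using $\operatorname{Cov}(v,Q)=\mathbb E\nabla Q=H_\xi P\xi-\nabla g(s)$ proves (2). Integrating $\|P^\perp(x-s)\|\le C\sigma^2\|v\|^2$ on $U$ proves (3). □

We record two further geometric facts.

**Lemma B.1.** *For $n\sim\mathcal N(0,I_d)$ and $t\ge0$, $\mathbb P(N(n)>C+t)\le e^{-t^2/C}$.*

*Proof.* Take a maximal $1/(4B)$-separated set $\{s_i\}\subset S$. The open balls of radius $1/(8B)$ around its points are disjoint, and each has prior mass at least $e^{-C}$. There are therefore at most $e^C$ points.

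Near any point of its domain, $\varphi_s$ equals $\varphi_{s_i}\circ\big(P_{s_i}(\varphi_s-s_i)\big)$ for some $i$. The inner map has derivatives bounded by $C$. By the chain rule, $N(n)\le C\sup_{y\in Y}|\langle n,y\rangle|$, where $Y$ consists of the vectors $D^j\varphi_{s_i}(t)[v_1,\ldots,v_j]$ with $0\le j\le3$ and $\|v_l\|\le1$.

These vectors have norm at most $C$. For fixed $i$ and $j$, they depend $C$-Lipschitz on at most $4r$ bounded parameters. Hence the logarithm of the $\epsilon$-covering number of $Y$ is at most $C\log(2+C/\epsilon)$. Dudley's entropy bound (Vershynin, 2018) gives $\mathbb EN(n)\le C$. Since $N$ is $C$-Lipschitz, Gaussian concentration finishes the proof. □

**Lemma B.2.** *Let $\bar N=1+N(\zeta)\le\sigma^{-1/20}$. Every nearest point $x\in S$ to $s+\sigma\zeta$ has the form $\varphi_s(t)$, where*

$$\|t\|\le\|x-s\|\le2\sigma N(\zeta),\qquad t=\sigma P_s\zeta+\sigma^2H_\zeta P_s\zeta+O(\sigma^3\bar N^3).$$

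*Proof.* Comparison with $s$ gives $\|x-s\|^2\le2\sigma\langle\zeta,x-s\rangle$, and (5) gives the distance bound. Thus $x$ lies in the chart, where optimality reads

$$t+D\psi_s(t)^\top\psi_s(t)=\sigma\big(P_s\zeta+H_\zeta t+O(\bar N\|t\|^2)\big).$$

The second term on the left is $O(\|t\|^3)$. Substitute $t=\sigma P_s\zeta+O(\sigma^2\bar N^2)$ into $H_\zeta t$. □

## C DYNAMICS ON THE MANIFOLD

The first lemma is Lemma D.1 of Anonymous (2027). We include its short proof.

**Lemma C.1.** *Let $h$ be finite and $\beta$-weakly convex, $\gamma>2\beta$, and $R_0=\|A\|(1+\max_S\|x\|)$. There is $R\ge R_0$, depending only on $h,\gamma,R_0$, such that $\|w^{k+1}\|,\|z^{k+1}\|\le R$ whenever $x^0,\ldots,x^k$ are within distance one of $S$.*

*Proof.* Let $y=Ax^k-z^{k+1}$, and let $M$ bound $\partial h$ on the ball of radius $R_0$. Since $w^{k+1}\in\partial h(z^{k+1})$, weak convexity gives $\langle w^{k+1},y\rangle\le M\|y\|+\beta\|y\|^2$. Hence

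$$\|w^{k+1}\|^2-\|w^k\|^2\le2\gamma M\|y\|-\gamma(\gamma-2\beta)\|y\|^2 .$$

Either the dual norm does not increase, or $\|y\|\le2M/(\gamma-2\beta)$. In the second case, local boundedness of $\partial h$ bounds $w^{k+1}$. The dual update then bounds $z^{k+1}$. □

**An auxiliary run.** We analyse a version of Algorithm 1 in which rare events are suppressed. Let $\ell=C\log(1/\sigma)$, with $C$ chosen so that $\mathbb P(N(n)>\ell)\le\sigma^{20}$. Replace each $n^k$ by $\tilde n^k=n^k\mathbf 1\{N(n^k)\le\ell\}$.

Let $s^k$ be a nearest point of $S$ to $x^k+\sigma b_k\tilde n^{k-1}$. This is the iterate shifted by the part of the next noise vector that is already known. Put $P_k=P_{s^k}$, $s^{-1}=x^0$ and $a_{-1}=0$. Define the $\mathcal F_k$-measurable vector $\omega_k$ by

$$x^k-\sigma^2A^\top w^{k+1}=s^{k-1}+\sigma\big(a_{k-1}P_{k-1}\tilde n^{k-1}+\omega_k\big).$$

Let $\kappa$ be a stopping time, equal to $\infty$ except in Lemma F.2, and set

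$$\mathcal G_k=\{N(n^{k-1})\le\ell,\ N(n^k)\le\ell,\ \langle\omega_k,n^k\rangle\le1,\ \kappa>k\}.$$

The auxiliary update is $x^{k+1}=D_\sigma(u^k)+\sigma^2\delta_k$. Here $\delta_k=\delta(u^k)$ if $\mathcal G_k$ holds and $\sigma\|\delta(u^k)\|\le1$, and $\delta_k=0$ otherwise. Let $\mathcal E$ be the event that nothing is suppressed before time $K$. On $\mathcal E$ the two runs coincide.

In Appendices C–G, all iterates refer to the auxiliary run. Define

$$\theta_k=\mathbb E\big[\|\delta(u^k)\|^2\mathbf 1_{\mathcal G_k}\big],\qquad N_k=1+N(\tilde n^{k-1})+N(\tilde n^k),$$

$$c_k=a_k+b_{k+1},\qquad G_k=\nabla g(s^k)+P_kA^\top w^{k+1}.$$

By Lemma B.1, each fixed moment of $N_k$ is at most $C$. At constant temperature, $c_k=\sqrt{2T}$.

**Lemma C.2.** *For all $k\ge0$, $\operatorname{dist}(x^k,S)\le2\sigma$ and $s^{k+1}=\varphi_{s^k}(t_k)$, with*

$$\|x^k-s^k\|+\|t_k\|\le C\sigma N_k,\qquad\|\omega_{k+1}\|\le\sigma\|\delta_k\|+C\sigma N_k^2\le2,\tag{7}$$

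$$t_k=\sigma c_kP_k\tilde n^k+O\big(\sigma^2(\ell^2+\|\delta_k\|)\big).\tag{8}$$

*Moreover,*

$$t_k=\sigma c_kP_kn^k+\sigma^2(M_k-G_k+R_k),\tag{9}$$

*where $\mathbb E[M_k\mid\mathcal F_k]=0$, $\mathbb E\|M_k\|^2\le C$ and $\mathbb E\|R_k\|^2\le C(\sigma^2+\theta_k)$.*

*Proof.* Assume the distance bound through time $k$, so that Lemma C.1 applies. Lemma B.2, based at a nearest point to $x^k$, gives $\|x^k-s^k\|\le C\sigma N_k$. The vector

$$\nu=(x^k-s^k)/\sigma+b_k\tilde n^{k-1}$$

is $\mathcal F_k$-measurable and normal to $S$ at $s^k$, and $N(\nu)\le CN_k$.

Write $P=P_k$ and $n=\tilde n^k$. Then $u^k=s^k+\sigma(\nu+a_kn-\sigma A^\top w^{k+1})$. Since $CN_k\le\sigma^{-1/20}$, Proposition 1 gives

$$P(x^{k+1}-s^k)=\sigma a_kPn+\sigma^2\big(a_kH_{\nu+a_kn}Pn-G_k+P\delta_k\big)+O(\sigma^3N_k^7),$$

$$x^{k+1}=s^k+\sigma a_kPn+\sigma^2\delta_k+O(\sigma^2N_k^2).$$

The second identity bounds $\omega_{k+1}$. Comparing it with $\varphi_{s^k}(\sigma a_kPn)$ also gives $\operatorname{dist}(x^{k+1},S)\le2\sigma$, which closes the induction.

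Now apply Lemma B.2 at $s^k$ to $\zeta=(x^{k+1}-s^k)/\sigma+b_{k+1}n$. We have $N(\zeta)\le CN_k$. Since $H_{Pn}=0$,

$$H_\zeta P\zeta=b_{k+1}c_kH_nPn+O\big(\sigma N_k^3+\sigma N_k\|\delta_k\|\big).$$

Consequently,

$$t_k=\sigma c_kPn+\sigma^2\big(M(n)-G_k\big)+O\big(\sigma^3N_k^7+\sigma^2\|\delta_k\|\big),$$

where $M(n)=a_kH_\nu Pn+(a_k^2+b_{k+1}c_k)H_nPn$. This proves (7) and (8).

Set $M_k=M(n^k)$. Given $\mathcal F_k$, the vectors $Pn^k$ and $P^\perp n^k$ are independent and centered, and $H_{n^k}$ depends only on the latter. Thus $M_k$ has conditional mean zero, and (5) bounds its second moment. Replacing $\tilde n^k$ by $n^k$ adds to $R_k$ at most $C\sigma^{-1}(N_k+N(n^k))^2\mathbf 1\{N(n^k)>\ell\}$. By Cauchy–Schwarz, this has second moment at most $C\sigma^2$, which proves (9). □

## D PROOF OF PROPOSITION 2

**Lemma D.1.** *For every Borel $f\ge0$,*

$$\mathbb E\big[f(u^k)\mathbf 1_{\mathcal G_k}\mid\mathcal F_{k-1}\big]\le Ce^B\sigma^{-r}\int_{\{N(u-s^{k-1})\le C\sigma\ell\}}f(u)\,p_\sigma(u)\,du.\tag{10}$$

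*Moreover,*

$$\mathbb P(\mathcal E^c)\le C\sigma^2\sum_{k<K}(\sigma^2+\theta_k)+\mathbb P(\kappa<K).\tag{11}$$

*Proof.* Write $s=s^{k-1}$, $P=P_{k-1}$ and $n'=n^k+\omega_k/a_k$. On $\mathcal G_k$,

$$u^k=s+\sigma\xi,\qquad\xi=(a_{k-1}P+b_kI)n^{k-1}+a_kn',\qquad N(\xi)\le C\ell .$$

We have $\|\omega_k\|\le2$ by (7), and $\|\omega_0\|\le C\sigma$. On $\mathcal G_k$, the ratio of the standard Gaussian densities at $n^k$ and $n'$ is therefore

$$\exp\big(\langle\omega_k,n^k\rangle/a_k+\|\omega_k\|^2/(2a_k^2)\big)\le e^6 .$$

Condition on $\mathcal F_k$ and change variables from $n^k$ to $n'$. At the cost of the factor $e^6$, we may treat $n'$ as a fresh standard Gaussian and keep only the restriction $N(\xi)\le C\ell$. This removes $\omega_k$, and with it all dependence on the previous denoiser error.

Now integrate over $n^{k-1}$ as well. Because $a_k^2+b_k^2=1$, the resulting $\xi$ is Gaussian with covariance $P^\perp+vP$, where $v=(a_{k-1}+b_k)^2+a_k^2\ge1/2$. The density of $s+\sigma\xi$ is thus at most

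$$\sigma^{-r}(2\pi\sigma^2)^{-(d-r)/2}e^{-\|P^\perp\xi\|^2/2}.$$

Comparison with (1) proves (10). The matching of the noise makes all $d-r$ normal factors cancel.

For (11), each noise truncation has probability at most $\sigma^{20}$. By (7) and $\sigma\|\delta_{k-1}\|\le1$, with $\theta_{-1}=0$,

$$\mathbb P(\langle\omega_k,n^k\rangle>1)\le3\mathbb E\|\omega_k\|^4\le C(\sigma^2\theta_{k-1}+\sigma^4).$$

Finally, $\mathbb P(\mathcal G_k,\ \sigma\|\delta(u^k)\|>1)\le\sigma^2\theta_k$. A union bound proves (11). □

Under Assumption 3, take $f=\|\delta\|^2$ and $\kappa=\infty$ to obtain

$$\theta_k\le C\sigma^2,\qquad\mathbb P(\mathcal E^c)\le CK\sigma^4.\tag{12}$$

Taking $f=\mathbf 1_U$ proves Proposition 2. □

## E PROOF OF THEOREM 1

We use the dual merit function of Anonymous (2027) and the Moreau-envelope method of Davis & Drusvyatskiy (2019), both evaluated along $s^k$. Let $e_k=\|z^{k+1}-As^k\|$.

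**Lemma E.1.** *For every interval $I$ of indices, $\sum_{k\in I}\mathbb Ee_k^2\le C+C\sigma^2\sum_{k\in I}(1+\theta_k)$.*

*Proof.* Define

$$\mathcal L(p,w)=\min_z\big\{h(z)+\langle w,p-z\rangle+\tfrac\gamma2\|p-z\|^2\big\}.$$

The minimizer $z$ is a $(\gamma-\beta)^{-1}$-Lipschitz function of $\gamma p+w$. Also $\nabla_w\mathcal L=p-z$ and $\nabla_p\mathcal L=w+\gamma(p-z)$.

Put $y_k=Ax^k-z^{k+1}=\nabla_w\mathcal L(Ax^k,w^k)$. Since $w^{k+1}=w^k+\gamma y_k$,

$$\mathcal L(As^k,w^{k+1})-\mathcal L(As^k,w^k)\ge\frac{\gamma(\gamma-2\beta)}{2(\gamma-\beta)}\|y_k\|^2-C\|y_k\|\|x^k-s^k\| .$$

Next, $s^{k+1}-s^k=t_k+O(\|t_k\|^2)$, and $\nabla_p\mathcal L(As^k,w^{k+1})$ is bounded and $\mathcal F_k$-measurable. By (7) and (9),

$$\mathbb E\big[\mathcal L(As^{k+1},w^{k+1})-\mathcal L(As^k,w^{k+1})\big]\ge-C\sigma^2(1+\theta_k).$$

Add the two bounds, apply Young's inequality, and sum over $I$. The oscillation of $\mathcal L$ over the states is at most $C$, so the claimed bound holds for $\sum_I\mathbb E\|y_k\|^2$. Finally, $e_k\le\|y_k\|+C\sigma N_k$. □

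*Proof of Theorem 1.* We have $w^{k+1}\in\partial h(z^{k+1})$ and

$$h(z^{k+1})+\langle w^{k+1},As^k-z^{k+1}\rangle\ge h(As^k)-Ce_k^q .$$

Weak convexity at $z^{k+1}$, the bound $e_k\le C$ and (6) then give, for some $1\le C_0\le C$ and all $x\in S$,

$$F(x)\ge F(s^k)+\langle G_k,x-s^k\rangle-C_0\|x-s^k\|^2-Ce_k^q.\tag{13}$$

Set $\mu=1/(4C_0)$ and $E(s)=\min_{x\in S}\{F(x)+\|x-s\|^2/(2\mu)\}$. Let $\hat x^k$ attain $E(s^k)$ and put $m_k=(s^k-\hat x^k)/\mu$. Then $m_k\in\partial F(\hat x^k)$, $\|m_k\|\le C$ and $F(\hat x^k)+\frac\mu2\|m_k\|^2\le F(s^k)$. Taking $x=\hat x^k$ in (13) yields

$$\langle G_k,m_k\rangle\ge\tfrac14\|m_k\|^2-Ce_k^q .$$

Using $\hat x^k$ as a competitor at $s^{k+1}$ gives $E(s^{k+1})\le E(s^k)+\langle m_k,t_k\rangle+C\|t_k\|^2$. At temperature zero, $c_k=0$. Hence (9), (12) and Young's inequality give

$$\mathbb E\,E(s^{k+1})\le\mathbb E\,E(s^k)-\tfrac{\sigma^2}8\mathbb E\|m_k\|^2+C\sigma^2\big(\mathbb Ee_k^q+\sigma^2\big).$$

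The oscillation of $E$ on $S$ is at most $C$. Since $K\ge\sigma^{-2}$, Lemma E.1 gives $K^{-1}\sum_k\mathbb Ee_k^q\le C\sigma^q$. Summing and using (7),

$$\mathbb E\big[\|m_{\hat k}\|^2+\|x^{\hat k}-\hat x^{\hat k}\|^2\big]\le C\big((K\sigma^2)^{-1}+\sigma^q\big).$$

Apply Markov's inequality and add $\mathbb P(\mathcal E^c)$. □

## F PROOF OF THEOREM 2

In this appendix $h$ is smooth and $T_k=T>0$. Constants $C'$ may depend arbitrarily on $B$ and $T$, and we assume $\sigma\le1/C'$ and $K\ge\sigma^{-2}$. The first lemma follows the Poisson-equation method of Mattingly et al. (2010).

**Lemma F.1.** *If $\sum_{k<K}\theta_k\le C'K\sigma^2$, then every 1-Lipschitz $f$ on $S$ satisfies*

$$|\mathbb Ef(s^{\hat k})-\pi_T(f)|\le C'\big((K\sigma^2)^{-1}+\sqrt\sigma\big).$$

*Proof.* The charts at the points $s_i$ of Lemma B.1 are uniformly bi-Lipschitz. Since $S$ is connected, any two are linked by a chain of such charts with uniformly large overlaps. Chaining the Euclidean Poincaré inequality shows that $\pi_T$ has Poincaré constant at most $C'$. The Lax–Milgram theorem then gives a weak solution of

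$$T\Delta_S\phi-\langle\nabla F,\nabla\phi\rangle=f-\pi_T(f),\qquad\|\phi\|_{L^2}\le C'.$$

In each chart this equation is uniformly elliptic with Lipschitz coefficients and right side. Local boundedness and interior Schauder estimates (Gilbarg & Trudinger, 2001, Chapters 6 and 8) give $\|\phi\circ\varphi_s\|_{C^{2,1/2}}\le C'$ on $\|t\|\le1/(2B)$.

The metric in the chart is $I+O(\|t\|^2)$, so $\Delta_S\phi(s)=\Delta(\phi\circ\varphi_s)(0)$. Also $\|G_k-\nabla F(s^k)\|\le Ce_k$ and $c_k^2/2=T$. Second-order Taylor expansion, with (7) and (9), gives

$$\Big|\mathbb E[\phi(s^{k+1})-\phi(s^k)]-\sigma^2\big(\mathbb Ef(s^k)-\pi_T(f)\big)\Big|\le C'\sigma^2\big(\sqrt\sigma+\mathbb Ee_k+\sqrt{\theta_k}+\theta_k\big).$$

Sum over $k<K$ and use Lemma E.1 and Cauchy–Schwarz. □

The next lemma removes the factor $\sigma^{-r}$ from the accuracy requirement. A diffusing iterate spends little time near any small region of large error, even though that error affects its motion.

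**Lemma F.2.** *If $x^0\sim p_0$ and $\varepsilon:=\varepsilon_\sigma\le\sigma^3$, then $\kappa$ can be chosen so that $\sum_{k<K}\theta_k\le C'K\sigma^2$ and $\mathbb P(\kappa<K)\le C'K\sigma^4$.*

*Proof.* For $r\le3$, Assumption 3 holds once $\sigma\le e^{-B}$, and (12) applies. Let $r\ge4$.

Let $\mathfrak m$ be the image of the measure $\|\delta(u)\|^2p_\sigma(u)\,du$ under the nearest-point map onto $S$. Its mass is $\varepsilon^2$. Put

$$\varrho=\sigma\ell^4,\qquad J(s,x)=\sqrt{\|s-x\|^2+\varrho^2},\qquad\Phi_j(s)=\int J(s,x)^{3-r-j}\,\mathfrak m(dx).$$

Let $\kappa$ be the first $k\ge0$ with $\Phi_0(s^k)>\sigma^2$. We have $\Phi_{j+1}\le\Phi_j/\varrho$ and $\Phi_1^2\le\Phi_0\Phi_2$. For $j\le3$ and $\|t\|\le\varrho/4$, the $j$-th derivative of $\Phi_0\circ\varphi_s$ at $t$ is bounded by $C'\Phi_j(s)$.

The ambient Hessian of $J^{3-r}$ in $s$ has trace over $\mathcal T_s$ equal to

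$$-(r-3)J^{1-r}\Big(r-(r-1)\frac{\|P_s(s-x)\|^2}{J^2}\Big)\le-J^{1-r}.$$

Adding the curvature term gives $\Delta_S\Phi_0\le-\Phi_2+C'\Phi_1$.

Expand $\Phi_0(s^{k+1})$ using (8) and $\|t_k\|\le C\sigma\ell$. Given $\mathcal F_k$, the vector $P_k\tilde n^k$ is symmetric with covariance $P_k+O(\sigma)$. The cubic remainder is at most $C'\sigma^3\ell^3\Phi_3\le C'\sigma^2\Phi_2/\ell$. In the quadratic cross terms, use $\sigma\ell\Phi_2\le\Phi_1$. With all potentials on the right evaluated at $s^k$,

$$\mathbb E[\Phi_0(s^{k+1})-\Phi_0(s^k)\mid\mathcal F_k]\le\sigma^2\,\mathbb E\big[-\tfrac{3T}4\Phi_2+C'\Phi_1(\ell^2+\|\delta_k\|)\ \big|\ \mathcal F_k\big].$$

Splitting the integral at $J=T/(4C'\ell^2)$ gives $C'\ell^2\Phi_1\le\frac T4\Phi_2+\sigma^{-1/2}\varepsilon^2$, because fixed powers of $\ell$ are $o(\sigma^{-1/2})$. By Young's inequality, the term in $\|\delta_k\|$ is at most $\frac T4\Phi_2+C'\Phi_0\|\delta_k\|^2$.

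Set $X_k=\mathbb E[\mathbf 1\{\kappa>k\}\Phi_2(s^k)]$ for $k\ge-1$. Summing up to $\kappa\wedge K$,

$$\mathbb E\Phi_0(s^{\kappa\wedge K})+\frac{T\sigma^2}4\sum_{k=0}^{K-1}X_k\le\mathbb E\Phi_0(s^0)+C'\sigma^4\sum_{k=0}^{K-1}\theta_k+K\sigma^{3/2}\varepsilon^2.\tag{14}$$

By Lemma B.2, every $u$ in the integration region of (10) has its nearest point within $\varrho$ of $s^{k-1}$. The $\mathfrak m$-mass of that ball is at most $C'\varrho^{r-1}\Phi_2(s^{k-1})$. Since $\mathcal G_k\subset\{\kappa>k-1\}\in\mathcal F_{k-1}$, (10) gives

$$\theta_k\le C'\sigma^{-r}\varrho^{r-1}X_{k-1}\le\sigma^{-3/2}X_{k-1}.$$

Balls of radius $t$ have prior mass at most $C't^r$, so $\int J(s,x)^{1-r}p_0(ds)\le C'$. As $x^0\sim p_0$ and $\|s^0-x^0\|\le\varrho/4$, it follows that $X_{-1}+\mathbb E\Phi_0(s^0)\le C'\varepsilon^2$.

The sum of the $\theta_k$ in (14) can now be absorbed into the left side, which is therefore at most $C'K\sigma^{3/2}\varepsilon^2$. Hence

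$$\sum_{k<K}\theta_k\le C'K\sigma^{-2}\varepsilon^2,\qquad\mathbb P(\kappa<K)\le C'K\sigma^{-1/2}\varepsilon^2 .$$

Substituting $\varepsilon\le\sigma^3$ proves the lemma. □

Theorem 2 follows from Lemmas F.1 and F.2, the bound $\mathbb E\|x^k-s^k\|\le C\sigma$, and (11). □

## G PROOF OF THEOREM 3

Let $f=F-F(x^\star)$, which is $C$-Lipschitz on $S$. Take $\kappa=\infty$, so that (12) holds conditionally on $K_1$.

**First stage.** For $0<t\le1$, the set $\{f\le t\}$ has volume at least $(t/C)^r$, while $\mathrm{vol}(S)\le e^B$. Thus $\pi_T(f>2t)\le e^B(C/t)^re^{-t/T}$. We can therefore choose $T_*$, depending only on $B$ and $\alpha$, with $\pi_{T_*}(f)\le\alpha/(16B)$.

The point $s^{K_1-1}$ is a uniformly chosen iterate of the run at constant temperature $T_*$. By Lemma F.1 and (7), taking $C'$ large and then $\sigma$ small gives

$$\mathbb Ef(s^{K_1})\le\alpha/(8B).$$

**Second stage.** Condition on $K_1$. For $k\ge K_1$ we have $c_k=0$. Taylor expansion in the chart, (9) and Young's inequality give

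$$\mathbb E[f(s^{k+1})\mid\mathcal F_k]\le f(s^k)-\tfrac{\sigma^2}2\|\nabla F(s^k)\|^2+\sigma^2Y_k,\tag{15}$$

where $Y_k=Ce_k^2+C\,\mathbb E[\|R_k\|^2+\sigma^2(1+\|M_k\|^2)\mid\mathcal F_k]$. By Lemma E.1 and (12), $\sum_{k\in I}\mathbb EY_k\le C$ on every interval $I$ of length $\lceil\sigma^{-2}\rceil$.

Let $j$ be the first $k\ge K_1$ with $f(s^k)>1/B$. Stopping (15) at $j$ and averaging over $K_1$ gives, for small $\sigma$,

$$\mathbb P(j\le K)\le B\,\mathbb Ef(s^{K_1})+C\sigma^2\log(1/\sigma)\le\alpha/4 .$$

Given $K_1$, set $V_k=\mathbb E[f(s^k)\mathbf 1\{j>k\}]$. Assumption 4 and (15) imply

$$V_{k+1}\le\big(1-\sigma^2/(2B)\big)V_k+\sigma^2\mathbb EY_k .$$

Iterating and grouping the errors into intervals of length $\lceil\sigma^{-2}\rceil$,

$$V_K\le e^{-(K-K_1)\sigma^2/(2B)}+C\sigma^2\le C\sigma^2 .$$

Assumption 4 and (7) give $\mathbb E[\|x^K-x^\star\|^2\mathbf 1\{j>K\}]\le C\sigma^2$. Apply Markov's inequality at level $\alpha/4$. Since $\mathbb P(\mathcal E^c)\le\alpha/4$ for small $\sigma$, the theorem follows. □

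## H PROOFS OF THE LOWER BOUNDS

*Proof of Theorem 4.* We use a two-point perturbation, as in classical mode estimation (Tsybakov, 1990). Constants here depend only on $r$.

Let $S$ be the unit sphere of $\mathbb R^{r+1}\subset\mathbb R^d$, with $A=0$ and $h=0$. Fix a smooth cutoff $\chi$ supported in the unit ball and equal to one near zero. For small $\eta>0$, set

$$\phi(x)=c_0\eta\,x_2\,\chi\big((x-\mathbf e_1)/\eta\big),\qquad p\propto e^{x_1},\qquad p'\propto e^{x_1-\phi(x)}.$$

The function $\phi$ is $C\eta$-Lipschitz and has $C^2$ norm at most $Cc_0$. For small $c_0$, both energies are strongly convex on a fixed cap around $\mathbf e_1$, and are bounded away from their minima outside it. Both problems therefore satisfy the assumptions with a common $B$. The first MAP estimate is $\mathbf e_1$. The second energy has gradient of norm $c_0\eta$ at $\mathbf e_1$, so its minimizer is at distance at least $\eta/C$ from it.

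We compare the scores at an arbitrary level $\sigma$. Coordinates outside $\mathbb R^{r+1}$ cancel, so we work in $\mathbb R^{r+1}$. Let $X\sim p$ and $u=X+\sigma n$, and let $X'$ be a conditionally independent copy of $X$ given $u$. With $U=\operatorname{supp}\phi$,

$$\Big\|\nabla\log\frac{p'_\sigma}{p_\sigma}(u)\Big\|=\frac{\|\operatorname{Cov}(X,e^{-\phi(X)}\mid u)\|}{\sigma^2\,\mathbb E[e^{-\phi(X)}\mid u]}\le\frac{C\eta}{\sigma^2}\,\mathbb E\big[\|X-X'\|^2(\mathbf 1_U(X)+\mathbf 1_U(X'))\mid u\big].$$

Let $\varrho=\operatorname{dist}(u,S)+\sigma$. The posterior normalizer $\int e^{-\|x-u\|^2/(2\sigma^2)}dp$ is at least $C^{-1}\min(\sigma,1)^re^{-\varrho^2/(2\sigma^2)}$. On $\|x-u\|\ge2\varrho$, its integrand is at most $e^{-\varrho^2/\sigma^2}e^{-\|x-u\|^2/(4\sigma^2)}$. Summing over shells of width $\sigma$ gives

$$\int\|x-u\|^4e^{-\|x-u\|^2/(4\sigma^2)}dp\le C\sigma^4\min(\sigma,1)^r .$$

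Hence $\mathbb E[\|X'-u\|^4\mid u]\le C\varrho^4$. Since $\varrho\le\sigma(1+\|n\|)$, we obtain $\mathbb E[\|X-X'\|^4\mid X]\le C\sigma^4$. Jensen's inequality and the symmetry between $X$ and $X'$ now give

$$\int\|\nabla\log p'_\sigma-\nabla\log p_\sigma\|^2p_\sigma\le C\eta^2p(U)\le C\eta^{r+2}.$$

Choose $\eta$ so that the right side equals $\varepsilon^2$. The exact denoisers of $p'$ are then admissible learned denoisers for both problems. The estimator has the same output law in both, and the two MAP estimates are at least $\varepsilon^{2/(r+2)}/C$ apart. On one problem it errs by at least half this distance with probability at least $1/2$. □

*Proof of Theorem 5.* Write $u=(u_1,u_\perp)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero below $1/4$ and one above $1/2$. Define

$$\widehat D_\sigma(u)=\frac{u_1+\sigma^2I(u)}{1+\sigma^2}\,\mathbf e_1,\qquad I(u)=\chi\Big(\frac{\|u_\perp\|^2}{(d-1)\sigma^2}\Big).$$

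The exact denoiser corresponds to $I\equiv1$. Therefore $\|\delta\|\le1-I$, and the chi-square lower tail bound gives $\varepsilon_\sigma^2\le e^{-(d-1)/16}$. Since $h=0$, we have $w^{k+1}=0$ for all $k$.

(a) Let $I_k$ be the value of $I$ at the $k$-th query, and put $\Pi_k=\prod_{j=k}^{K-1}(1+\sigma_j^2)^{-1}$. Then $x^K=(M+Z)\mathbf e_1$, where

$$M=\sum_k\sigma_k^2\Pi_kI_k,\qquad Z=\sum_k\rho_k\Pi_kn^k_1\sim\mathcal N(0,V),\qquad V=\sum_k\rho_k^2\Pi_k^2 .$$

Each $I_k$ depends only on $n^k_\perp$, so $M$ and $Z$ are independent. Markov's inequality gives $\mathbb EI_k\le4\rho_k^2/\sigma_k^2$. If $V=0$, then $x^K=0$ and the claim holds. Assume $V>0$.

Since $\sigma_k^2\Pi_k=\Pi_{k+1}-\Pi_k$, the indices with $\Pi_{k+1}\le\sqrt V$ contribute at most $\sqrt V$ to $M$. The other indices have $\Pi_k\ge\sqrt V/(1+\bar\sigma^2)$, and contribute at most $4(1+\bar\sigma^2)\sqrt V$ to $\mathbb EM$. Hence $\mathbb E|M+Z|\le6(1+\bar\sigma^2)\sqrt V$. Markov's inequality and the bound on the density of $Z$ give

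$$\mathbb P(|M+Z-1|\le\eta)\le\min\big\{12(1+\bar\sigma^2)\sqrt V,\ \eta/\sqrt V\big\}\le4\sqrt{(1+\bar\sigma^2)\eta}.$$

(b) In Algorithm 1, each $u^k_\perp$ has law $\mathcal N(0,\sigma^2I_{d-1})$. Thus all $I_k$ equal one outside an event of probability at most $Ke^{-(d-1)/16}$. With $\vartheta=(1+\sigma^2)^{-1}$, we then have

$$x^K_1-1=-\vartheta^K+\frac\sigma{\sqrt2}\sum_{k=0}^{K-1}\vartheta^{K-k}(n_1^k-n_1^{k-1}).$$

Collect the coefficient of each $n^k_1$ in the sum. The two endpoint coefficients have modulus at most one, and the moduli of the others sum to at most one. The Gaussian term therefore has variance at most $3\sigma^2/2$. □
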